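# A superlinear lower bound for graph cuts with nonnegative submodular edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum $(s,t)$-cut with a submodular cost on the edges is hard to approximate from value queries. On graphs with $n$ nodes, Jegelka and Bilmes proved a lower bound of $n^{1/3-\epsilon}$ on the factor and later raised it to $\Omega(\sqrt{n/\log n})$. Both proofs use monotone costs. We show that for nonnegative submodular costs that need not be monotone, polynomially many queries cannot achieve a factor $o((n/\log n)^{3/2})$. More precisely, a factor $\alpha=o(n^{3/2})$ requires $\exp(\Omega(n/\alpha^{2/3}))$ queries, for $(s,t)$-cuts and for global cuts. For symmetric costs we determine the best factor for $(s,t)$-cuts up to a logarithm: with polynomially many queries and unrestricted computation, it lies between $\Omega(n/\log n)$ and $n$.

## 1 Introduction

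Let $G=(V,E)$ be a connected simple undirected graph with $n$ nodes and $m$ edges. A *cut* is the set $\delta X$ of edges with exactly one endpoint in $X$, where $\emptyset\ne X\subsetneq V$. It is an $(s,t)$-cut if $s\in X$ and $t\notin X$. The edge-submodular cut problem of Jegelka and Bilmes [1] asks for a cut that minimizes $f(\delta X)$, where $f:2^E\to\mathbb R$ is submodular and given by a value oracle. Throughout, a *cost* is a nonnegative submodular function with $f(\emptyset)=0$. It is *symmetric* if $f(S)=f(E\setminus S)$ for all $S$.

The main theorem of [1] says that a factor $n^{1/3-\epsilon}$ for $(s,t)$-cuts needs exponentially many queries. Its proof uses monotone costs, and the authors suggest that general submodular costs should admit a larger bound. We confirm this in Section 2 with the exponent $3/2$. The strongest earlier bound that we know has exponent $1/2$ [2]. Our bound holds for randomized algorithms with unlimited running time, and it does not rely on negative costs or on cuts of cost zero. Giving up monotonicity is necessary for it, because monotone costs admit the factor $n/2$ [1]. We make no new claim about monotone costs.

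Section 3 gives algorithms that use polynomially many queries but exponential time. The table shows the resulting bounds on the best factor for $(s,t)$-cuts with polynomially many queries.

| Costs | Lower bound | Upper bound |
|---|---|---|
| monotone | $\Omega(\sqrt{n/\log n})$ [2] | $O(\min\{n,\sqrt m\log n\})$ [1] |
| symmetric | $\Omega(n/\log n)$ (Theorem 2) | $\sqrt{2m}\le n$ (Theorem 3) |
| all nonnegative | $\Omega((n/\log n)^{3/2})$ (Theorem 1) | $m\sqrt{2n}$ (Theorem 3) |

Several lines of work are close to ours. The method of hiding a cheap set from an oracle comes from Goemans et al. [3] and Svitkina and Fleischer [4]. The latter also use non-monotone functions obtained by subtracting a modular term from a rank function. Balcan and Harvey [5] strengthen the bound of [1] in another way, keeping the exponent $1/3$. Approximate representations of non-monotone functions are studied in [6, 7]. Our costs are built from the same two matroids as those of [1]. The new parts are the graph, its encoding into the matroids, and the distribution of the hidden cut. That distribution takes signs of weakly correlated Gaussians, in the manner of Aaronson's forrelated distribution [8].

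## 2 Hardness

We first record a simple reduction, which explains why we count queries and not running time. We then prove the query bounds. Below, $c>0$ and $K$ denote absolute constants that may change from line to line, and $\|\cdot\|$ is the operator norm.

### 2.1 Approximation in polynomial time is NP hard

**Proposition 1.** *It is NP hard to decide whether some $(s,t)$-cut has cost zero, for an explicitly given non-monotone cost. Hence no polynomial-time algorithm guarantees a finite factor for all costs unless P = NP.*

*Proof.* We reduce from 2-colouring a 3-uniform hypergraph [9]. Let $G$ be the complete graph on $s$, $t$ and two nodes $i^+,i^-$ for each vertex $i$ of the hypergraph. Form a digraph on the ground set $E$. It has an arc from $st$ to every edge $i^+i^-$. For each hyperedge, ordered arbitrarily as $(i,j,k)$, it has an arc from $i^+j^-$ to $j^+k^+$. Let $f(S)$ count the arcs leaving $S$. This directed cut function is a cost.

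An $(s,t)$-cut of cost zero separates each $i^+$ from $i^-$. Colour $i$ by the side of $i^+$. The arc of $(i,j,k)$ then leaves the cut exactly when all three colours agree. So cuts of cost zero correspond to proper colourings. ∎

The reduction gives no query bound, since a cost of this form can be reconstructed from polynomially many values.

### 2.2 Lower bound for nonnegative costs

**Theorem 1** (Lower bound for nonnegative, not necessarily monotone costs)**.** *There is a constant $c>0$ such that the following holds for all $n\ge2$ and $\alpha\ge1$. For every randomized algorithm that makes at most $q$ queries, there are an $n$-node graph and a cost on which it finds an $\alpha$-approximate minimum $(s,t)$-cut with probability at most*
$$4(q+1)\exp\!\big(-cn/\alpha^{2/3}\big).$$
*The same holds for global minimum cuts. The cost takes integer values of size $O(n^3)$ and is positive on every cut.*

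For constant success probability, polynomially many queries therefore force $\alpha=\Omega((n/\log n)^{3/2})$. The factor $n^{3/2-\epsilon}$ needs $\exp(\Omega(n^{2\epsilon/3}))$ queries. Even the factor $n$ needs $\exp(\Omega(n^{1/3}))$.

As in [1, 3, 4], we construct a fixed cost $h$ under which all cuts are expensive, and a random cost $f$ that has a cheap cut but rarely differs from $h$. Cuts encode assignments to a system of about $nD$ parity constraints, and $h$ counts the violated ones. Every assignment violates a constant fraction of them. A query can detect the hidden assignment only by naming a set of constraints in which the violated ones clearly outnumber the satisfied ones.

For a uniform assignment, this excess fluctuates by about $\sqrt k$ on a set of $k$ constraints. We instead bias every constraint towards being satisfied, by about $1/\sqrt D$. The resulting drift $k/\sqrt D$ dominates the fluctuation when $k\gg D$. The cost of the hidden cut thus only has to cover the fluctuations of small sets.

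**The constraints.** Take $N$ row indices and, disjoint from them, $N$ column indices. We identify a set of row–column pairs with its $0/1$ matrix. The next two lemmas are proved in Section 2.3.

**Lemma 1.** *For all integers $2^{12}\le D\le N$ there are a set $\Gamma$ of row–column pairs and a matrix $W$, with entries $\pm1$ on $\Gamma$ and $0$ elsewhere, such that*

1. *each row and column contains at most $D$ pairs of $\Gamma$, and $\ell:=|\Gamma|\ge ND/16$;*
2. *$\|W\|\le2\sqrt D$;*
3. *$\|Q\|\le K\sqrt D\,(1+|Q|/N)$ for every $Q\subseteq\Gamma$.*

An *assignment* is a vector $z=(x,y)\in\{\pm1\}^N\times\{\pm1\}^N$. Its set of violated constraints is
$$R(z)=\{(a,b)\in\Gamma: W_{ab}x_ay_b=-1\}.$$
For $Q\subseteq\Gamma$ put
$$Z(Q)=\sum_{(a,b)\in Q}W_{ab}x_ay_b=2|Q\setminus R(z)|-|Q|. \tag{1}$$
We have $|Z(\Gamma)|=|x^\top Wy|\le2N\sqrt D\le\ell/2$, because $\sqrt D\ge64$. Hence
$$\ell/4\le|R(z)|\le3\ell/4\qquad\text{for every }z. \tag{2}$$

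**Lemma 2.** *There is a distribution on assignments such that, for every fixed $Q\subseteq\Gamma$ and every $1\le\tau\le N/D$,*
$$P\big(Z(Q)<-\tau\sqrt D\big)\le2e^{-c\tau}.$$

**The graph.** Let $N=\lfloor(n-2)/4\rfloor$, and fix $D$ and $\tau$ in the ranges above. The graph has nodes $s,t$ and two nodes $i^+,i^-$ for each of the $2N$ indices $i$. Its edges are as follows.

- The set $E_0$ consists of $st$ and all edges $i^+i^-$.
- Each $e=(a,b)\in\Gamma$, with sign $\sigma=W_{ab}$, gives two edges $e'=a^+b^{\sigma}$ and $e''=a^+b^{-\sigma}$. These form the sets $E'$ and $E''$.
- Further edges join $s$ to every $i^+$ and to at most three padding nodes. They make $G$ connected with exactly $n$ nodes.

Call a cut $\delta X$ *consistent* if it contains $E_0$. Take $s\in X$ and set $z_i=+1$ if $i^+\in X$, and $z_i=-1$ otherwise. This is a bijection between consistent cuts and assignments. The cut of $z$ contains $e'$ exactly when $e\in R(z)$, and it contains $e''$ exactly when $e\notin R(z)$.

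For an arbitrary set $S\subseteq E$, define
$$A=A(S)=\{e\in\Gamma:e'\in S\},\qquad B=B(S)=\{e\in\Gamma:e''\notin S\}.$$
On the consistent cut of $z$ we have $A=B=R(z)$.

**The costs.** Draw $z$ from Lemma 2, and write $R=R(z)$ and $\kappa=\lceil\tau\sqrt D\rceil$. Set $h(\emptyset)=f(\emptyset)=0$, and for $S\ne\emptyset$ set
$$
\begin{aligned}
h(S)&=\min\{|A|,\,|B|\}+\ell\,|E_0\setminus S|,\\
f(S)&=\min\{|A|,\,|B|,\ \kappa+|A\setminus R|+|B\setminus R|\}+\ell\,|E_0\setminus S|.
\end{aligned}\tag{3}
$$
Both functions are nonnegative, integer valued and $O(n^3)$. By (2), both are positive on every cut.

To check submodularity, let $T=S\cap(E'\cup E'')$, and put
$$H=\{e':e\in R\}\cup\{e'':e\notin R\},\qquad \beta=\kappa+\ell-|R|.$$
Adding the modular function $|S\cap E''|$ to the three terms of the second minimum in (3) turns them into $|T|$, $\ell$ and $\beta+|T\setminus H|$. The two minima in (3) thereby become
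$$\min\{|T|,\ell\}\qquad\text{and}\qquad\min\big\{|T\setminus H|+\min\{|T\cap H|,\beta\},\ \ell\big\}.$$
These are the matroid rank functions used in [1]. So the formulas (3), read on all subsets of $E$, are submodular. Lowering the value at $\emptyset$ to zero preserves this: in the submodular inequality for two incomparable sets, $\emptyset$ can only occur as their intersection.

*Proof of Theorem 1.* Every cut is nonempty, since $G$ is connected. Under $h$, an inconsistent cut costs at least $\ell$, and a consistent cut costs at least $\ell/4$ by (2). Under $f$, the consistent cut of $z$ is an $(s,t)$-cut of cost at most $\kappa$. The ratio of these bounds is
$$\frac{\ell}{4\kappa}\ \ge\ \frac{N\sqrt D}{128\,\tau}. \tag{4}$$

Fix $S\subseteq E$. If $f(S)\ne h(S)$, then
$$\kappa+|A\setminus R|+|B\setminus R|<\min\{|A|,|B|\}\le\frac{|A|+|B|}2 .$$
By (1) this gives $Z(A)+Z(B)<-2\kappa$, so $Z(A)<-\kappa$ or $Z(B)<-\kappa$. Lemma 2 yields
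$$P\big(f(S)\ne h(S)\big)\le4e^{-c\tau}.$$

Now fix the random bits of the algorithm and run it on $h$. Its queries and its output are at most $q+1$ sets that do not depend on $z$. Except with probability $4(q+1)e^{-c\tau}$, the function $f$ agrees with $h$ on all of them. In that case the run on $f$ is identical, and it returns a cut of $f$-cost at least $\ell/4$. Average over the random bits and then fix $z$. This gives a cost on which the algorithm beats the ratio (4) with probability at most $4(q+1)e^{-c\tau}$. The argument applies equally to $(s,t)$-cuts and to global cuts.

Finally, let $D=\lceil2^{12}\alpha^{2/3}\rceil$. If $D\le N$, take $\tau=N/D=\Omega(n/\alpha^{2/3})$. The ratio (4) is then at least $D^{3/2}/128>\alpha$. If $D>N$, then $n/\alpha^{2/3}$ is bounded by an absolute constant, and the claimed probability bound exceeds $1$ for small enough $c$. ∎

The construction also covers sparser graphs. It has $m=\Theta(nD)$ edges. Against polynomially many queries we may take $\tau=\Theta(\log n)$ and any $2^{12}\le D\le N/\tau$. Then (4) gives the lower bound $\Omega(\sqrt{nm}/\log n)$.

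### 2.3 The constraint system and the hidden assignment

Part 3 of Lemma 1 adapts the light-pair/heavy-pair argument of Kahn and Szemerédi [10]; see also [11].

*Proof of Lemma 1.* Sample each pair independently with probability $D/(4N)$. Obtain $\Gamma$ by deleting every pair whose row or column contains more than $D$ sampled pairs. By Markov's inequality, a sampled pair has at least $D$ others in its row with probability at most $1/4$, and likewise for its column. So $\mathbb E|\Gamma|\ge ND/8$. Since $|\Gamma|\le ND$, part 1 holds with probability at least $1/16$.

For nonempty sets $S$ of rows and $T$ of columns, write
$$\Gamma(S,T)=|\Gamma\cap(S\times T)|,\qquad \lambda=D|S||T|/N,\qquad w=\max\{|S|,|T|\}.$$
For each integer $k\ge1$ we have $P(\Gamma(S,T)\ge k)\le(e\lambda/(4k))^k\le(\lambda/k)^k$. Apply this to the least $k$ with $k\ln(k/\lambda)>8w\ln(eN/w)$. It follows that
$$\Gamma(S,T)\,\ln\frac{\Gamma(S,T)}{\lambda}\le8w\ln\frac{eN}w \tag{5}$$
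fails with probability at most $(eN/w)^{-8w}$. At most $(eN/w)^{2w}$ pairs $(S,T)$ have a given $w$, and $\sum_{w\ge1}e^{-6w}<1/16$. We can therefore fix a $\Gamma$ that satisfies part 1 and satisfies (5) for all $S,T$.

Marcus, Spielman and Srivastava [12, Theorem 5.3] show that every graph has a signing whose eigenvalues are at most the spectral radius of its universal cover. For maximum degree at most $D$, this radius is at most $2\sqrt{D-1}$. Apply their theorem to each component of the bipartite graph $\Gamma$. A signed bipartite graph has a symmetric spectrum, so part 2 follows.

For part 3 it suffices to bound $u^\top Qv$ for nonnegative unit vectors $u,v$. For $i,j\in\mathbb Z$ let
$$S_i=\{a:2^i\le\sqrt N u_a<2^{i+1}\},\qquad T_j=\{b:2^j\le\sqrt Nv_b<2^{j+1}\}.$$
Put $\mu_i=4^i|S_i|/N$ and $\nu_j=4^j|T_j|/N$, so that $\sum_i\mu_i\le1$ and $\sum_j\nu_j\le1$.

The blocks $S_i\times T_j$ with $2^{i+j}\le\sqrt D$ contribute at most $4\sqrt D|Q|/N$ in total. Any other block contributes at most $4Y_{ij}$, where $Y_{ij}=2^{i+j}\Gamma(S_i,T_j)/N$. We show that these $Y_{ij}$ sum to $O(\sqrt D)$. By symmetry, consider only blocks with $|S_i|\le|T_j|$ and $Y_{ij}>0$. Write
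$$r=\frac{N\,\Gamma(S_i,T_j)}{D|S_i||T_j|},\qquad L_j=\ln\frac{e4^j}{\nu_j}.$$
The definitions and (5) give
$$Y_{ij}=rD\mu_i\nu_j2^{-i-j},\qquad Y_{ij}\ln r\le8\nu_j2^{i-j}L_j .$$
Assign each block to the first case that applies.

- **Case $2^{i-j}\ge\sqrt D$.** The degree bound gives $Y_{ij}\le D\mu_i2^{j-i}$. For fixed $i$ these terms sum to at most $2\sqrt D\mu_i$. In all later cases $2^{i-j}<\sqrt D<2^{i+j}$, so $j\ge1$.
- **Case $r\le e$.** Here $Y_{ij}\le e\sqrt D\mu_i\nu_j$.
- **Case $2^i\le\sqrt D$.** We have $\ln r>1$ and $\nu_jL_j\le1+2j$. Thus $Y_{ij}\le8\cdot2^{i-j}(1+2j)$, which sums to $O(\sqrt D)$ over these $i$ and all $j\ge1$.
- **Case $\ln r\le L_j/4$.** Now $r\le2\cdot2^{j/2}\nu_j^{-1/4}$ and $2^i>\sqrt D$. Thus $Y_{ij}\le2\sqrt D\mu_i2^{-j/2}$.
- **Case $\ln r>L_j/4$.** Here $Y_{ij}\le32\nu_j2^{i-j}$. For fixed $j$ these terms sum to at most $64\sqrt D\nu_j$.

Each case contributes $O(\sqrt D)$ in total, which proves part 3. ∎

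A random vector $z$ has *convex concentration with constant $K$* if
$$P(|\varphi(z)-\mathbb E\varphi(z)|\ge\lambda)\le2e^{-\lambda^2/K^2}$$
for all convex 1-Lipschitz $\varphi$ and all $\lambda>0$. We use two published facts.

First, a vector with independent coordinates in $[-1,1]$ has this property with an absolute constant $K_0$ (Talagrand [13]). Second, if $z$ has mean zero and convex concentration with an absolute constant, then for every matrix $M$
$$P\big(|z^\top Mz-\mathbb E\,z^\top Mz|\ge\lambda\big)\le2\exp\Big(-c\min\Big\{\frac{\lambda^2}{\|M\|_F^2},\frac{\lambda}{\|M\|}\Big\}\Big), \tag{6}$$
where $\|\cdot\|_F$ is the Frobenius norm. This is Adamczak's form of the Hanson–Wright inequality [14].

*Proof of Lemma 2.* Let $\gamma$ be a centred Gaussian vector in $\mathbb R^{2N}$ with covariance
$$\Sigma=\begin{pmatrix}I&W/(4\sqrt D)\\ W^\top/(4\sqrt D)&I\end{pmatrix}.$$
By Lemma 1, $\frac12I\preceq\Sigma\preceq\frac32I$. Let $z=(x,y)$ be the vector of signs of $\gamma$. It has mean zero. The signs of two standard Gaussians with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. So for $(a,b)\in\Gamma$,
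$$\mathbb E[W_{ab}x_ay_b]=\frac2\pi\arcsin\frac1{4\sqrt D}\ge\frac1{7\sqrt D}. \tag{7}$$

We next show that $z$ has convex concentration. Write $\gamma=\xi+\eta/\sqrt2$ with independent $\xi\sim\mathcal N(0,\Sigma-\frac12I)$ and $\eta\sim\mathcal N(0,I)$. Let $\varphi$ be convex and 1-Lipschitz, and put $\psi(\xi)=\mathbb E[\varphi(z)\mid\xi]$. Given $\xi$, the coordinates of $z$ are independent. Talagrand's theorem gives
$$P\big(|\varphi(z)-\psi(\xi)|\ge\lambda\mid\xi\big)\le2e^{-\lambda^2/K_0^2},\qquad \operatorname{Var}(\varphi(z)\mid\xi)\le2K_0^2 .$$
The function $\psi$ is a Gaussian convolution of a bounded function. Differentiating the Gaussian density shows that, for every unit vector $w$,
$$|\langle w,\nabla\psi(\xi)\rangle|=\sqrt2\,\big|\mathbb E[\langle w,\eta\rangle(\varphi(z)-\psi(\xi))\mid\xi]\big|\le2K_0,$$
by Cauchy–Schwarz. Thus $\psi$ is $2K_0$-Lipschitz. The covariance of $\xi$ is at most $I$, so Gaussian concentration gives
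$$P(|\psi(\xi)-\mathbb E\psi(\xi)|\ge\lambda)\le2e^{-\lambda^2/(8K_0^2)}.$$
Combining the two tail bounds at $\lambda/2$, we obtain
$$P(|\varphi(z)-\mathbb E\varphi(z)|\ge\lambda)\le\min\{1,4e^{-\lambda^2/(32K_0^2)}\}\le2e^{-\lambda^2/(64K_0^2)}.$$
Hence (6) applies to $z$.

Let $k=|Q|\ge1$; the case $k=0$ is trivial. Then $Z(Q)=z^\top Mz$ for a matrix with $\|M\|_F^2=k$ and $\|M\|\le\|Q\|\le K\sqrt D(1+k/N)$. By (7), the event $Z(Q)<-\tau\sqrt D$ requires a deviation from the mean of at least
$$\lambda=\frac{k}{7\sqrt D}+\tau\sqrt D .$$
The AM–GM inequality gives $\lambda^2/k\ge4\tau/7$. Since $\tau D\le N$, we also have $\lambda\ge\frac17\tau\sqrt D(1+k/N)$, and so $\lambda/\|M\|\ge\tau/(7K)$. Now (6) proves the lemma. ∎

### 2.4 Lower bound for symmetric costs

**Theorem 2** (Lower bound for symmetric costs)**.** *There is a constant $c>0$ such that the following holds for all $n\ge2$ and $\alpha\ge1$. For every randomized algorithm that makes at most $q$ queries, there are an $n$-node graph and a symmetric cost on which it finds an $\alpha$-approximate minimum $(s,t)$-cut with probability at most $2(q+1)e^{-cn/\alpha}$.*

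*Proof.* Let $D=\lceil2^{12}\alpha\rceil$. As before, the claim is trivial unless $D\le N$. Use the graph of Section 2.2, but draw $z$ uniformly, and put $R=R(z)$. Let $p(S)=\ell$ if $\emptyset\ne S\cap E_0\ne E_0$, and $p(S)=0$ otherwise. This is a symmetric cost. Adapting the pair of functions in [4], define
$$
\begin{aligned}
h(S)&=\min\{|A|,\ \ell-|A|\}+p(S),\\
f(S)&=\min\{|A|,\ \ell-|A|,\ N+|A\triangle R|,\ N+\ell-|A\triangle R|\}+p(S).
\end{aligned}
$$
Both are symmetric and vanish on $\emptyset$, and $h$ is submodular. Adding $|A|$ to the minimum in $f$ gives
$$\min\big\{\ell,\ \min\{2|A\cap R|,\,N+|R|\}+\min\{2|A\setminus R|,\,N+\ell-|R|\}\big\}.$$
This is a truncation of a monotone submodular function, so $f$ is submodular too.

Every $(s,t)$-cut contains $st$, so it is consistent or pays $p(S)=\ell$. By (2), its $h$-cost is at least $\ell/4$. The cut of $z$ has $f$-cost at most $N$. The ratio is at least $D/64>\alpha$.

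If $f(S)\ne h(S)$, then $\big|\ell-2|A\triangle R|\big|>2N$. For fixed $S$, the quantity
$$\ell-2|A\triangle R|=Z(\Gamma\setminus A)-Z(A)$$
is a quadratic form in $z$ with mean zero. Its matrix has squared Frobenius norm $\ell\le ND$ and operator norm at most $D$. By (6), $P(f(S)\ne h(S))\le2e^{-cN/D}$. The union bound from the proof of Theorem 1 completes the argument. ∎

## 3 Approximation Algorithms

Despite Proposition 1, polynomially many values of a cost suffice to locate a cut within a polynomial factor of the optimum.

**Theorem 3.** *There are deterministic algorithms, using polynomially many queries and exponential time, that approximate the minimum $(s,t)$-cut or global cut within $m\sqrt{2n}$ for every cost, and within $\sqrt{2m}$ for every symmetric cost.*

We use three standard facts [15]. A submodular function can be minimized over an interval of sets with polynomially many queries. A nonnegative submodular function is subadditive. If $w$ lists the increments of a submodular function $g$ along an ordering of a set $U$, then $g(\emptyset)+w(S)\le g(S)$ for all $S\subseteq U$, with equality on prefixes.

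### 3.1 Elimination by linear certificates

Represent each feasible cut $C$ by a vector $x_C\in\{\pm1\}^d$, and fix families $\mathcal F_1,\dots,\mathcal F_p$ of feasible cuts. A *$\rho$-certificate* for $C$ consists of a family $\mathcal F_i\ni C$ and a vector $v\in\mathbb R^d$ such that
$$\langle v,x_C\rangle=\|v\|_1\ge f(C)/\rho,\qquad |\langle v,x_{C'}\rangle|\le f(C')\quad\text{for all }C'\in\mathcal F_i .$$

The algorithm starts with the list of all feasible cuts. In each round it picks a listed cut $C$ and returns it if $f(C)=0$. Otherwise it computes a certificate $(\mathcal F_i,v)$ and deletes every $C'\in\mathcal F_i$ with
$$|\langle v,x_{C'}\rangle|>\|v\|_1/\sqrt{2d}.$$
This deletes $C$ itself. When the list is empty, the algorithm returns the cheapest cut that it picked.

If an optimal cut $C^*$ is deleted in the round of $C$, then $f(C^*)>f(C)/(\rho\sqrt{2d})$. So the factor is at most $\rho\sqrt{2d}$. The next lemma, applied to the normalized certificates of each family, bounds the number of rounds by $16pd^2$. Its proof is the usual determinant argument, as used for the eluder dimension of linear functions [16].

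**Lemma 3.** *Let $v_1,\dots,v_k\in\mathbb R^d$ and $x_1,\dots,x_k\in\{\pm1\}^d$. Suppose that $\langle v_j,x_j\rangle=\|v_j\|_1=1$ for all $j$, and that $|\langle v_i,x_j\rangle|\le1/\sqrt{2d}$ for $i<j$. Then $k\le16d^2$.*

*Proof.* Let $M_j=I/d+\sum_{i\le j}v_iv_i^\top$. Then $x_j^\top M_{j-1}x_j\le1+(j-1)/(2d)$. By Cauchy–Schwarz, $v_j^\top M_{j-1}^{-1}v_j\ge2d/(2d+j-1)$. The matrix determinant lemma gives
$$\frac{\det M_k}{\det M_0}\ge\prod_{j=0}^{k-1}\frac{4d+j}{2d+j}=\prod_{i=0}^{2d-1}\frac{2d+k+i}{2d+i}\ge\Big(1+\frac k{4d}\Big)^{2d}.$$
Since $\operatorname{tr}M_k\le1+k$, the same ratio is at most $(1+k)^d$. Hence $(1+k/(4d))^2\le1+k$, which implies $k\le16d^2$. ∎

It remains to compute certificates with polynomially many queries.

### 3.2 Certificates for nonnegative costs

Let $x_C\in\{\pm1\}^V$ record the sides of $C$, with a fixed node $s$ on the positive side. For each edge $e$, let $\mathcal F_e$ be the family of feasible cuts that contain $e$. For $B\subseteq E\setminus\{e\}$ define
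$$g_e(B)=\min\{f(T):e\in T\subseteq E\setminus B\}.$$
This function is nonnegative and nondecreasing. It is also submodular: if $T,T'$ are feasible for $B,B'$, then $T\cap T'$ is feasible for $B\cup B'$ and $T\cup T'$ is feasible for $B\cap B'$.

As $e$ ranges over $C$, the minimizers for $g_e(E\setminus C)$ have union $C$. By subadditivity we can choose $e\in C$ with $g_e(E\setminus C)\ge f(C)/m$. Let $w\ge0$ list the increments of $g_e$ along an ordering of $E\setminus C$. With $\mathbf 1_a$ the unit vector of node $a$, set
$$v=g_e(\emptyset)\,\mathbf 1_s+\sum_{ab\in E\setminus C}w_{ab}\,x_C(a)\,\frac{\mathbf 1_a+\mathbf 1_b}2 .$$
The endpoints of an uncut edge have equal signs, so $\langle v,x_C\rangle=\|v\|_1=g_e(E\setminus C)$. For $C'\in\mathcal F_e$, the edges of $C'$ contribute nothing to $\langle v,x_{C'}\rangle$. Therefore
$$|\langle v,x_{C'}\rangle|\le g_e(\emptyset)+w\big(E\setminus(C\cup C')\big)\le g_e(E\setminus C')\le f(C').$$
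This is an $m$-certificate in dimension $n$, and it gives the factor $m\sqrt{2n}$.

### 3.3 Certificates for symmetric costs

For symmetric functions, Balcan, Harvey and Iwata [6] obtained a square-root approximation in the setting of learning. The following certificate gives a counterpart for minimization.

Use a single family containing all feasible cuts, and let $x_C\in\{\pm1\}^E$ be positive exactly on $C$. Given $C$, define
$$g(S)=\min\{f(T):S\cap C\subseteq T\subseteq S\cup C\}.$$
Taking unions and intersections of minimizers shows that $g$ is submodular. Moreover $g\le f$, $g(\emptyset)=g(E)=0$ and $g(C)=f(C)$.

Order $E$ with the edges of $C$ first, and let $w$ list the increments of $g$. Along this chain, $g$ is nondecreasing up to $C$ and nonincreasing afterwards. So $w\ge0$ on $C$ and $w\le0$ elsewhere, with $w(C)=f(C)$ and $w(E)=0$. For every $S$ we have $w(S)\le f(S)$, and by symmetry $-w(S)=w(E\setminus S)\le f(S)$.

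Put $v=w/2$. Then $\langle v,x_{C'}\rangle=w(C')$ for every $C'$, and $\|v\|_1=f(C)$. This is a $1$-certificate in dimension $m$. It gives the factor $\sqrt{2m}$ and completes the proof of Theorem 3. ∎

For $(s,t)$-cuts with symmetric costs, Theorems 2 and 3 match up to a factor $O(\log n)$. For all nonnegative costs, Theorems 1 and 3 place the optimal exponent of $n$ between $3/2$ and $5/2$. We do not determine it.
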